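# A Reweighting Proof of the Rate for Classifying Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A path $X$ is drawn from one of two Brownian diffusions, according to a label $Y\in\{0,1\}$. Cadre (2013) obtained the rate of convergence of a penalized empirical rule for predicting $Y$. We give a short proof of his theorem, based on the fact that an approximate likelihood ratio rule is exactly optimal once the errors are given suitable bounded weights. The argument needs no formula for the regression function. It also removes the exponential moment condition of the theorem, and replaces the constant that depends on it by 5.

*Index Terms* — Supervised Classification, Diffusion Process, Likelihood Ratio, Penalized Empirical Risk.

## 1 Introduction

Let $(X,Y)$ be a random pair, where $X$ is a continuous path on $[0,1]$ and $Y\in\{0,1\}$ is its label. A rule is a Borel map $g:C([0,1])\to\{0,1\}$, and its risk is
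$$L(g)=\mathbb P\big(g(X)\ne Y\big).$$
We write $g^\star$ for a Bayes rule, that is, a minimizer of $L$. Given $n$ independent copies of $(X,Y)$, one looks for a rule $\hat g$ with small excess risk $\mathbb EL(\hat g)-L(g^\star)$.

Cadre (2013) studied this problem for two diffusions that differ by their drift. His rule minimizes a penalized empirical risk over finite nets of candidate likelihood ratios. His main result (Theorem 4.3 and Corollary 4.4 there) bounds its excess risk, and gives the rate $n^{-1/(2+u)}$ when the nets have entropy of order $\varepsilon^{-u}$.

The hard part of that proof is the bias term. Cadre computes the regression function $\mathbb E(Y|X)$, which has the form $(1-p)e^y/(p+(1-p)e^y)$, where $p$ is the probability of class 0 and $y$ is the log-likelihood ratio. He then applies the plug-in inequality and perturbs $(p,y)$. The derivative in $p$ can be as large as $e^{|y|}$, so exponential moments of the log-likelihood ratio are needed. They are obtained from a second exponential martingale, under a strong integrability condition on $X$.

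Later works also go through the regression function. Denis et al (2020) extend the model to several classes. Denis et al (2024, Theorem 3.2) use the Lipschitz property of the softmax function to study a plug-in rule for elliptic diffusions, and their bound involves the inverse of the smallest class probability. Zhao et al (2026) treat multidimensional paths with known class probabilities, and Meng and Reiß (2026) obtain fast rates for two equally likely Ornstein–Uhlenbeck processes. In Cadre's theorem, the class probabilities are unknown and the bound does not deteriorate when one of them is small.

Our aim is to prove this theorem without the regression function. Each candidate rule turns out to minimize a weighted risk $\mathbb E\,W\mathbf 1\{g(X)\ne Y\}$, so its excess risk is at most $\mathbb E|1-W|$. We choose $W$ so that it contains only exponentials of nonpositive numbers. The inequality $1-e^{-x}\le x$ then takes the place of both the perturbation estimate and the exponential moments. The remaining steps are standard and are also those of Cadre: Girsanov's theorem, the Itô isometry and Hoeffding's inequality. Each is used once, and we give all details.

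Section 2 presents the model and the reweighting lemma. The empirical rule is recalled in Section 3, and the main theorem is stated in Section 4. The proofs are gathered in Section 5.

## 2 Likelihood ratio rules for diffusion models

**Model –** Let $Y$, $X_0$ and a standard Brownian motion $(B_t)_{t\in[0,1]}$ be independent, with $p_0=\mathbb P(Y=0)\in\,]0,1[$. The path $X$ is the strong solution of
$$(M):\quad \mathrm dX_t=(b_0+Yf_0\sigma_0)(t,X_t)\,\mathrm dt+\sigma_0(t,X_t)\,\mathrm dB_t,$$
where $b_0,f_0,\sigma_0$ are unknown Borel functions on $[0,1]\times\mathbb R$. As in Cadre (2013), the model includes Novikov's condition
$$\mathbb E\exp\Big(\frac12\int_0^1f_0(t,X_t)^2\,\mathrm dt\Big)<\infty.\tag{2.1}$$
We denote by $\mu_i$ the law of $X$ given $Y=i$. It is understood that the equation and the law of $X_0$ determine $\mu_i$. This uniqueness in law serves only for Lemma 2.1. It is implicit in Cadre's use of the same lemma, which for $f_0=0$ says that two solutions of one equation have the same law.

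**Likelihood ratio –** For a locally bounded Borel function $h=(r_1,r_2):[0,1]\times\mathbb R\to\mathbb R^2$, let $F(h,\cdot)$ be a Borel function of the path such that, almost surely,
$$F(h,X)=\int_0^1r_1(t,X_t)\,\mathrm dX_t-\int_0^1r_2(t,X_t)\,\mathrm dt.$$
The true parameter is
$$h_0=\big(r_0,\ r_0b_0+f_0^2/2\big),\quad\text{where } f_0=r_0\sigma_0 .$$
We take it to be locally bounded, as are all members of Cadre's class $\mathscr F$ (see Section 4). The first lemma is classical (Liptser and Shiryaev, 2001, Chapter 7).

**Lemma 2.1.** *We have $\mathrm d\mu_1=e^{F(h_0,\cdot)}\,\mathrm d\mu_0$.*

**Candidate rules –** For $h$ as above and $p\in[0,1]$, set
$$g(h,p)=\mathbf 1\big\{(1-p)e^{F(h,\cdot)}>p\big\}.$$
The next lemma is the key step of the paper.

**Lemma 2.2.** *For all such $h$ and $p$,*
$$L\big(g(h,p)\big)-L(g^\star)\le2|p-p_0|+\mathbb E\big|F(h,X)-F(h_0,X)\big|.$$

**Remark 2.3.** Bounding an excess risk by the $\mathbb L^1$ errors on the two class densities is a classical idea (see Chapter 2 of Devroye et al, 1996). What matters here is the normalization. To shift the log-likelihood ratio by $D$, one could weight the classes by $1$ and $e^D$, but this calls for exponential moments. We divide both weights by the larger one, which leaves the rule unchanged. The resulting factors $\min(1,e^{\mp D})$ are familiar as the acceptance probabilities of Metropolis et al (1953).

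## 3 Penalized risk estimation

Let $\mathscr E=\{1/k;\ k\ge1\}$. For each $\varepsilon\in\mathscr E$, we are given a finite set $\mathscr F(\varepsilon)$ of functions $h$ as above, with cardinality $N(\varepsilon)$. It yields a family of at most $N(\varepsilon)/\varepsilon$ rules,
$$\mathscr G(\varepsilon)=\big\{g(h,p);\ h\in\mathscr F(\varepsilon),\ p\in\{\varepsilon,2\varepsilon,\dots,1\}\big\}.$$
Fix penalties $\lambda_\varepsilon\ge0$ and a real number $\Delta>1$ such that
$$\sum_{\varepsilon\in\mathscr E}\frac{N(\varepsilon)}\varepsilon\,e^{-2\lambda_\varepsilon^2}\le\Delta.\tag{3.1}$$
Cadre takes $\Delta$ equal to this sum, which must then exceed 1 for his bounds to be defined.

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, and put $\hat L(g)=n^{-1}\sum_{i=1}^n\mathbf 1\{g(X_i)\ne Y_i\}$. Cadre first minimizes $\hat L$ on each $\mathscr G(\varepsilon)$, then selects $\varepsilon$ by penalization. This produces $\hat\varepsilon\in\mathscr E$ and $\hat g\in\mathscr G(\hat\varepsilon)$ with
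$$\hat L(\hat g)+\frac{\lambda_{\hat\varepsilon}}{\sqrt n}\le\hat L(g)+\frac{\lambda_\varepsilon}{\sqrt n}\qquad\forall\varepsilon\in\mathscr E,\ \forall g\in\mathscr G(\varepsilon).\tag{3.2}$$
The minimum is attained, because (3.1) forces $\lambda_\varepsilon\to\infty$ as $\varepsilon\to0$.

The following bound is Theorem 3.1 of Cadre (2013). Its proof is the usual complexity regularization argument (Barron, 1991).

**Lemma 3.1.** *For all $\varepsilon\in\mathscr E$ and $g\in\mathscr G(\varepsilon)$,*
$$\mathbb EL(\hat g)\le L(g)+\frac{\lambda_\varepsilon}{\sqrt n}+\sqrt{\frac{\ln\Delta}n}+\frac1{\Delta\sqrt{n\ln\Delta}}.$$

## 4 Rates for the excess risk

**Assumptions –** Fix $L_0\ge1$ and write $\psi_a(x)=L_0(1+|x|)^a$. We assume that, for some $\alpha,\beta\ge0$,
$$|b_0|+|f_0\sigma_0|\le\psi_\alpha\quad\text{and}\quad|\sigma_0|\le\psi_\beta.\tag{4.1}$$
Fix also $q\ge2\max(\alpha,\beta)$. The $\mathbb L^2(Q)$-norm of Cadre is given by
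$$\|v\|_Q^2=L_0^4\,\mathbb E\int_0^1v(t,X_t)^2(1+|X_t|)^q\,\mathrm dt.$$
All we ask of the finite sets $\mathscr F(\varepsilon)$ is that each contains some $h$ such that
$$h-h_0=(v_1,v_2)\quad\text{with}\quad\|v_1\|_Q\le\varepsilon,\quad\|v_2\|_Q\le\varepsilon.\tag{4.2}$$

**Cadre's nets –** Let us check that his sets satisfy (4.2). He assumes that $M=\sup_t\mathbb E(1+|X_t|)^{2q}$ is finite and that $h_0\in\mathscr F=\mathscr F_a\times\mathscr F_b$. The two classes are bounded in absolute value by $\psi_a$ and $\psi_b$, and are relatively compact for the supremum norm on compact sets.

Let $2\ell\le q-2$. On each strip $[0,1]\times[j,j+1[$, $j\in\mathbb Z$, he takes a supremum norm net of $\mathscr F_a$ with radius
$$\varepsilon_j=\varepsilon\max(|j|,1)^\ell\big/\sqrt{6ML_0^4},$$
and clips its members to $[-\psi_a,\psi_a]$, which can only bring them closer to each element of $\mathscr F_a$. Choosing one member per strip in all possible ways gives $\mathscr F_a(\varepsilon)$. The set $\mathscr F_b(\varepsilon)$ is built likewise, and $\mathscr F(\varepsilon)=\mathscr F_a(\varepsilon)\times\mathscr F_b(\varepsilon)$. Finiteness is part of his assumptions. It can be arranged if $\ell>\max(a,b)$, since $\{0\}$ is then a net on all but finitely many strips.

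On the $j$-th strip we have $1\le\max(|j|,1)\le1+|x|$. Hence, for some $h\in\mathscr F(\varepsilon)$, both coordinates of $h-h_0$ satisfy
$$v_i(t,x)^2\le\frac{\varepsilon^2(1+|x|)^q}{6ML_0^4}\quad\text{for all }(t,x).$$
By the definition of $M$, this gives $\|v_i\|_Q^2\le\varepsilon^2/6$, so (4.2) holds.

**Rate of convergence –** We can now state the main result.

**Theorem 4.1.** *Under (4.1) and (4.2), for all $n\ge1$,*
$$\mathbb EL(\hat g)-L(g^\star)\le\inf_{\varepsilon\in\mathscr E}\Big(5\varepsilon+\frac{\lambda_\varepsilon}{\sqrt n}\Big)+\sqrt{\frac{\ln\Delta}n}+\frac1{\Delta\sqrt{n\ln\Delta}}.$$

Theorem 4.3 of Cadre (2013) is this inequality, for the same rule, with $K=8(1+2\Gamma^{1/4})\ge24$ in place of 5. It requires in addition that
$$\Gamma=\mathbb E\exp\Big(16L_0^4\int_0^1(1+|X_t|)^s\,\mathrm dt\Big)<\infty\quad\text{for some }s\ge\max\big(b,\,2(a+\beta),\,a+\alpha\big).\tag{4.3}$$
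It is therefore contained in Theorem 4.1.

**Corollary 4.2.** *Assume moreover that $\ln N(\varepsilon)\le C\varepsilon^{-u}$ on $\mathscr E$, with $u>0$ and $C\ge1$. Take $\lambda_\varepsilon^2=2\ln(1/\varepsilon)+\ln N(\varepsilon)$ and put $A=C+2/u$. Then*
$$\mathbb EL(\hat g)-L(g^\star)\le\big(1+\sqrt A\big)\Big(\frac{10^u}n\Big)^{1/(2+u)}+\sqrt{\frac{\ln\Delta}n}+\frac1{\Delta\sqrt{n\ln\Delta}}.$$

For this penalty the sum in (3.1) is at most $\sum_kk^{-3}$, so $\Delta=2$ is allowed. The first term is smaller than the term $2A^2(K^u/n)^{1/(2+u)}$ of Cadre's Corollary 4.4.

**Example.** *Brownian motion against an Ornstein–Uhlenbeck process –* Take $X_0=0$, $b_0=0$, $\sigma_0=1$ and $f_0(t,x)=-x$, so that $h_0=(-x,x^2/2)$. In each class, $X_t$ is centered Gaussian with variance at most $t$. Thus $M$ is finite for every $q$, and by Jensen's inequality the expectation in (2.1) is at most $\int_0^1(1-t)^{-1/2}\mathrm dt=2$. Theorem 4.1 therefore covers this model.

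Condition (4.3), however, fails. Indeed $a\ge1$ forces $s\ge2$, and then $\Gamma\ge p_0\,\mathbb Ee^{16G^2}=\infty$, where $G=\int_0^1B_t\,\mathrm dt\sim\mathcal N(0,1/3)$.

## 5 Proofs

### 5.1 Proof of Lemma 2.1

We use Girsanov's theorem in the following form (Revuz and Yor, 1999, Chapter VIII). If $\theta$ is progressively measurable and $\exp(\frac12\int_0^1\theta_t^2\mathrm dt)$ is integrable, then $\exp(\int_0^1\theta_t\mathrm dB_t-\frac12\int_0^1\theta_t^2\mathrm dt)$ is a probability density. The new probability agrees with the old one at time 0, and under it $\tilde B=B-\int_0^\cdot\theta_t\mathrm dt$ is a Brownian motion in the same filtration.

By (2.1), this applies under $\mathbb P(\cdot\,|Y=0)$ with $\theta_t=f_0(t,X_t)$. Since $\mathrm dX_t=b_0\mathrm dt+\sigma_0\mathrm dB_t$ there, the density equals $e^{F(h_0,X)}$. Under the new probability, $X_0$ keeps its law and $\mathrm dX_t=(b_0+f_0\sigma_0)\mathrm dt+\sigma_0\mathrm d\tilde B_t$, so $X$ has law $\mu_1$. □

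### 5.2 Proof of Lemma 2.2

Let $D=F(h,\cdot)-F(h_0,\cdot)$ and $D^\pm=\max(\pm D,0)$. Define
$$W=\frac p{p_0}\,e^{-D^+(X)}\ \text{ if }Y=0,\qquad W=\frac{1-p}{1-p_0}\,e^{-D^-(X)}\ \text{ if }Y=1.$$
Since $F(h_0,\cdot)-D^-=F(h,\cdot)-D^+$, Lemma 2.1 gives, for every rule $g$,
$$\mathbb E\,W\mathbf 1\{g(X)\ne Y\}=\int\Big(p\,g+(1-p)e^{F(h,\cdot)}(1-g)\Big)e^{-D^+}\,\mathrm d\mu_0.$$
The choice $g=g(h,p)$ minimizes the integrand at every point. Hence the variable
$$\xi=\mathbf 1\{g(h,p)(X)\ne Y\}-\mathbf 1\{g^\star(X)\ne Y\}$$
satisfies $\mathbb EW\xi\le0$. As $|\xi|\le1$, we get
$$L\big(g(h,p)\big)-L(g^\star)=\mathbb E\xi\le\mathbb E(1-W)\xi\le\mathbb E|1-W|.$$
For $c,x\ge0$, we have $|1-ce^{-x}|\le|1-c|e^{-x}+(1-e^{-x})\le|1-c|+x$. Therefore
$$\mathbb E|1-W|\le p_0\Big|1-\frac p{p_0}\Big|+(1-p_0)\Big|1-\frac{1-p}{1-p_0}\Big|+\mathbb E|D(X)|=2|p-p_0|+\mathbb E|D(X)|.\qquad\square$$

### 5.3 Proof of Lemma 3.1

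Let
$$Z=\sup_{\varepsilon\in\mathscr E}\ \max_{g\in\mathscr G(\varepsilon)}\Big\{\sqrt n\big(L(g)-\hat L(g)\big)-\lambda_\varepsilon\Big\}.$$
For a fixed rule $g$ and $x\ge0$, Hoeffding's inequality (Devroye et al, 1996, Theorem 8.1) states that $\mathbb P\big(\sqrt n(L(g)-\hat L(g))>x\big)\le e^{-2x^2}$. A union bound and (3.1) give
$$\mathbb P(Z>x)\le\sum_{\varepsilon\in\mathscr E}\frac{N(\varepsilon)}\varepsilon e^{-2(\lambda_\varepsilon+x)^2}\le\Delta e^{-2x^2}.$$
With $z=\sqrt{\ln\Delta}$, it follows that
$$\mathbb EZ\le z+\int_z^\infty\frac xz\,\Delta e^{-2x^2}\mathrm dx=z+\frac1{4\Delta z}.$$
By the definition of $Z$ and (3.2), for $\varepsilon\in\mathscr E$ and $g\in\mathscr G(\varepsilon)$,
$$L(\hat g)\le\hat L(\hat g)+\frac{\lambda_{\hat\varepsilon}+Z}{\sqrt n}\le\hat L(g)+\frac{\lambda_\varepsilon+Z}{\sqrt n}.$$
Taking expectations proves the lemma. □

### 5.4 Proof of Theorem 4.1

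Fix $\varepsilon\in\mathscr E$. Take $h\in\mathscr F(\varepsilon)$ as in (4.2), and $p\in\{\varepsilon,2\varepsilon,\dots,1\}$ with $|p-p_0|\le\varepsilon$. Write $\gamma=b_0+Yf_0\sigma_0$. With all functions evaluated at $(t,X_t)$,
$$F(h,X)-F(h_0,X)=\int_0^1v_1\sigma_0\,\mathrm dB_t+\int_0^1v_1\gamma\,\mathrm dt-\int_0^1v_2\,\mathrm dt.$$
By (4.1), each of $\sigma_0^2$, $\gamma^2$ and $1$ is at most $L_0^4(1+|X_t|)^q$. So by (4.2) each of the three integrals has second moment at most $\varepsilon^2$, using the Itô isometry for the first and the Cauchy–Schwarz inequality for the other two. Lemma 2.2 now gives
$$L\big(g(h,p)\big)-L(g^\star)\le2\varepsilon+3\varepsilon.$$
It remains to apply Lemma 3.1 to $g(h,p)\in\mathscr G(\varepsilon)$ and to take the infimum over $\varepsilon$. □

### 5.5 Proof of Corollary 4.2

Since $\ln(1/\varepsilon)\le\varepsilon^{-u}/u$, we have $\lambda_\varepsilon^2\le A\varepsilon^{-u}$. Let $x=(100n)^{1/(2+u)}\ge1$ and $\varepsilon=1/\lfloor x\rfloor$, so that $1/x\le\varepsilon\le2/x$. Then
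$$5\varepsilon+\frac{\lambda_\varepsilon}{\sqrt n}\le\frac{10}x+\sqrt{\frac{Ax^u}n}=\big(1+\sqrt A\big)\Big(\frac{10^u}n\Big)^{1/(2+u)},$$
and Theorem 4.1 concludes the proof. □
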